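# Sharp Cycle Length Bounds and Evaluation Counts for EOQ Cost Models with Increasing Purchase and Transportation Costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study the economic order quantity model of Birbil, Bülbül, Frenk and Mulder, which has backorders, opportunity costs of holding and an increasing, left continuous ordering cost function. Their general method bounds the optimal cycle length and then calls a Lipschitz optimization routine. We improve both steps. First, we determine the smallest upper bound that follows from a given majorant of the ordering cost. Second, given an upper bound on the optimal cost, we construct procedures that come within a factor $1+\varepsilon$ of optimality, and we count their evaluations of the ordering cost. For zero opportunity costs we prove matching lower bounds for deterministic procedures. In that case our procedure for general increasing costs is optimal up to one evaluation. With the bound on the optimal cost taken large enough, and apart from a doubly logarithmic term in that bound, subadditive costs then need about $\varepsilon^{-1}\ln(1/\varepsilon)$ evaluations and concave costs about $1/\sqrt{2\varepsilon}$. Finally, every increasing convex ordering cost with elasticity at most 4 gives a convex problem in the order frequency, for all parameter values, and the constant 4 cannot be raised.

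**Keywords:** Inventory; EOQ cost model; ordering cost function; global optimization; oracle complexity.

---

**1. Introduction.** The economic order quantity (EOQ) model weighs the cost of placing orders against the cost of holding stock. With linear purchase and transportation costs, the best lot size is given by the square root formula of Harris (1913). Quantity discounts, truck setups and congestion charges destroy this linearity, and the average cost may then have many local minima.

Birbil et al. (2015) treat these effects through a single ordering cost function $c(\cdot)$. They identify cases that reduce to convex minimization. For the other cases they bound the optimal cycle length and propose Lipschitz optimization on the resulting interval. If $c(\cdot)$ is increasing and left continuous with $c(Q)\le \alpha Q+\beta$, their bound (Lemma 5.3 there) is

$$
\frac{\alpha}{\eta}+\sqrt{\frac{\alpha^2}{\eta^2}+\frac{2(a+\beta)}{\lambda\eta}}. \tag{1}
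$$

Here $\lambda$ is the demand rate, $a$ is the fixed ordering cost, and $\eta$ is the holding cost rate adjusted for backorders. The bound ignores opportunity costs, and the authors report that it is not tight in their experiments. They give no estimate of the work needed in the second step. Moreover, the objective is not Lipschitz when $c(\cdot)$ has jumps.

We measure work by the number of lot sizes at which $c(\cdot)$ is evaluated. One may think of an evaluation as a request for a price quote. Suppose the optimal cost is known to be at most $\rho$ times the classical EOQ cost, and we want a lot size whose cost is within a factor $1+\varepsilon$ of optimal. Put $\mu=\min\{\rho,1/\varepsilon\}$ and $\Lambda=\lceil\log_2\log_2(64\rho^6)\rceil$. Our main result, Theorem 5.2, gives the following worst-case counts for deterministic procedures and increasing, left continuous $c(\cdot)$.

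| Further property of $c(\cdot)$ | Sufficient for every opportunity cost rate | Least possible for zero opportunity costs |
|---|---|---|
| none | $n+1$ | $n$ or $n+1$ |
| subadditive | $(\ln\mu+13)/\varepsilon+\Lambda$ | $\varepsilon^{-1}\ln\mu+O(\varepsilon^{-1}+\Lambda)$ |
| concave | $8/\sqrt\varepsilon+1+\Lambda$ | $(1-\rho^{-1/2})/\sqrt{2\varepsilon}+O(\varepsilon^{-1/6}+\Lambda)$ |

The integer $n=(2\ln\rho+O(1))/\varepsilon$ is given by an explicit recursion. The order of the term $\Lambda$ cannot be reduced.

The paper thus makes three contributions.

(i) It gives the procedures and lower bounds in the table.

(ii) It finds the best upper bound on the optimal cycle length under a given majorant. In particular, (1) can be replaced by $\alpha/\eta+\sqrt{2(a+\beta)/(\lambda\eta)}$, which is attained for zero opportunity costs.

(iii) It extends convexity under positive opportunity costs and finite backorder costs from affine functions to all increasing convex functions with $Qc'_+(Q)\le4c(Q)$, and shows that 4 is sharp.

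Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats the convex instances and Section 5 the global ones. Section 6 gives a numerical illustration and Section 7 concludes. The lower bounds are proved in Appendix A.

**2. Review of Related Literature.** The closest work is Birbil et al. (2015), whose lemmas we cite by the numbering of the preprint version. From that paper we take the model, the change of variable to the order frequency, the comparison with constant ordering costs, and the comparison between positive and zero opportunity costs. Frenk et al. (2014) study the structure and sensitivity of optimal policies for more general holding-backlog cost rates. Perera et al. (2017) study the optimality of $(s,S)$ policies in EOQ models with general costs. Subadditive ordering costs appear in Lippman (1969). We know of no earlier lower bound on the number of evaluations in these models.

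For Lipschitz functions, Sukharev (1971) shows that a fixed grid is as good in the worst case as sequential search. Theorem 5.2(i) is a statement of this type for relative error and possibly discontinuous objectives. Our lower bounds use the standard device of hiding a small improvement in a flat objective, which also appears in the pricing work of Kleinberg and Leighton (2003). The difficulty here is to keep the ordering cost increasing, subadditive or concave without losing the leading constant. Tang et al. (2026) study multiplicative guarantees for pricing under random binary feedback, with bounds that are tight up to polylogarithmic factors.

Another approach approximates the whole cost function. Halman et al. (2009) do this for monotone functions by geometric rounding, and the rate $\varepsilon^{-1/2}$ is familiar from the approximation of convex functions (Rote, 1992). Magnanti and Stratila (2012) approximate a concave cost on $[l,u]$ within a factor $1+\varepsilon$ using $O(\varepsilon^{-1}\log(u/l))$ affine pieces. They also show that $\Omega(\varepsilon^{-1/2}\log(u/l))$ pieces can be necessary. Our count for concave costs replaces this product by a sum, and the logarithm by a double logarithm. To achieve this we first find a lot size at which ordering and holding costs roughly balance. Cost balancing itself is a well-established idea; see, for example, Levi et al. (2007).

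**3. Mathematical Model.** The parameters are the demand rate $\lambda>0$, the fixed ordering cost $a>0$, the out-of-pocket holding cost rate $h>0$, the opportunity cost rate $r\ge0$ and the backorder cost rate $0<b\le\infty$. The words increasing and decreasing are used in the weak sense. We call $c:(0,\infty)\to[0,\infty)$ *admissible* if it is increasing and left continuous. It is *subadditive* if $c(Q+Q')\le c(Q)+c(Q')$ for all $Q,Q'>0$. Every concave admissible function is subadditive.

We work with the lot size $Q=\lambda T$, where $T$ is the cycle length. For $u\ge0$ let

$$
\psi(u)=\frac{b(h+ru)}{b+h+ru}\quad(b<\infty),\qquad \psi(u)=h+ru\quad(b=\infty),
$$

and put $\eta=\psi(0)$. The function $\psi$ is positive, increasing and concave. Define

$$
K(Q,y)=\frac Q2\,\psi\Big(\frac yQ\Big),\qquad \Phi(Q,y)=\frac{\lambda(a+y)}{Q}+K(Q,y).
$$

By relation (8) of Birbil et al. (2015), the average cost under the best order-up-to level is

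$$
F(Q)=\Phi(Q,c(Q))=A(Q)+B(Q),\qquad A(Q)=\frac{\lambda(a+c(Q))}{Q},\quad B(Q)=K(Q,c(Q)).
$$

The problem is

$$
F^*=\min\{F(Q):Q>0\}. \tag{$P$}
$$

Lemma 3.1 of that paper shows that the minimum is attained for lower semi-continuous $c(\cdot)$, and hence for admissible $c(\cdot)$. We write $Q^*$ for an arbitrary minimizer. For $c\equiv0$ the optimal lot size is $Q_E=\sqrt{2\lambda a/\eta}$ and the optimal cost is $F_E=\eta Q_E=\sqrt{2\lambda a\eta}$.

**Lemma 3.1** *Let $c(\cdot)$ be admissible.*

(i) *The function $K$ is concave and positively homogeneous. The function $K(Q,y)-\eta Q/2$ is nonnegative and increasing in each variable, and $u/\psi(u)$ is increasing.*

(ii) *The functions $B(Q)-\eta Q/2$ and $M(Q)=QF(Q)-\eta Q^2/2$ are increasing.*

(iii) *Every minimizer satisfies $\lambda a/F^*\le Q^*\le F^*/\eta$.*

*Proof.* The function $K$ is the perspective of $\psi/2$, so it is concave and positively homogeneous. With $u=y/Q$, concavity gives $2\partial_QK=\psi(u)-u\psi'(u)\ge\eta$, while $2\partial_yK=\psi'(u)\ge0$. This proves (i). Part (ii) follows because $M(Q)=\lambda(a+c(Q))+Q(B(Q)-\eta Q/2)$.

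The first inequality in (iii) follows from $F^*\ge\lambda a/Q^*$. For $Q<Q^*$, part (ii) gives

$$
QF^*-\eta Q^2/2\le M(Q)\le M(Q^*)=Q^*F^*-\eta Q^{*2}/2 .
$$

Hence $\eta(Q+Q^*)/2\le F^*$, and we let $Q\uparrow Q^*$. □

**4. Instances of problem ($P$) that reduce to convex minimization.** For $r>0$ and $b<\infty$, Lemma 4.4 of Birbil et al. (2015) proves convexity in the order frequency for affine ordering costs with nonnegative coefficients. The authors note that their argument fails for general convex costs. The next result finds the exact threshold in terms of the elasticity $Qc'_+(Q)/c(Q)$, where $c'_+$ is the right derivative.

**Theorem 4.1**

(i) *Let $c(\cdot)$ be admissible and convex, with $Qc'_+(Q)\le4c(Q)$ for all $Q>0$. Then $x\mapsto F(1/x)$ is strictly convex on $(0,\infty)$ for all parameter values.*

(ii) *For every $\gamma>4$ there are parameter values and an admissible convex $c(\cdot)$, with $Qc'_+(Q)\le\gamma c(Q)$ for all $Q>0$, such that $F$ has two local minima separated by a strict local maximum.*

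*Proof.* Put $G(Q)=QF(Q)$. Since $F(1/x)=xG(1/x)$, part (i) follows if $G$ is strictly convex.

Fix $Q_1>0$, let $L(\cdot)$ be the right tangent of $c(\cdot)$ at $Q_1$, and put $G_L(Q)=Q\Phi(Q,L(Q))$. If $c(Q_1)=0$, the elasticity condition gives $L\equiv0$. So in all cases $L\ge0$ near $Q_1$. There $G_L\le G$, with equality at $Q_1$. Write $u=c(Q_1)/Q_1$ and $w=c'_+(Q_1)-u$. Differentiating twice gives

$$
G_L''(Q_1)=\psi(u)+\psi'(u)w+\tfrac12\psi''(u)w^2 .
$$

For $b=\infty$ this equals $h+rc'_+(Q_1)>0$. For $b<\infty$ it equals

$$
\frac{b^2}{b+h+ru}\Big(\frac p{1-p}+z-z^2\Big),\qquad p=\frac{h+ru}{b+h+ru},\quad z=\frac{rw}{b+h+ru}. \tag{2}
$$

We have $-u\le w\le3u$ and $h>0$, so $-p<z<3p$. The expression in parentheses is strictly concave in $z$. Its values at $z=-p$ and $z=3p$ are

$$
\frac{p^3}{1-p}\qquad\text{and}\qquad\frac{p(3p-2)^2}{1-p}.
$$

Both are nonnegative, and therefore $G_L''(Q_1)>0$.

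If the continuous function $G$ were not strictly convex, then $G$ minus one of its chords would have a local maximum at some point $Q_1$. The corresponding $G_L$ minus the same chord would also have a local maximum there. This contradicts $G_L''(Q_1)>0$ and proves (i).

For (ii), take $4<\sigma<\gamma$ and $\lambda=b=r=1$. Put $u=2-h$, with $h>0$ so small that $(\sigma-1)u>6$, and let

$$
c(Q)=u\max\{\sigma Q/\gamma,\ \sigma Q-\sigma+1\}.
$$

Then $Qc'_+(Q)\le u\sigma Q\le\gamma c(Q)$, and $c(\cdot)$ is affine near $Q=1$. At $Q=1$ we have $w=(\sigma-1)u$, $p=2/3$ and $z=w/3>2$. Relation (2) gives $G''(1)=(2+z-z^2)/3<0$. Also

$$
F'(1)=w-a+\tfrac12\big(\psi(u)+\psi'(u)w\big),
$$

which vanishes for a suitable $a>0$. For this $a$ we get $F''(1)=G''(1)<0$, so $Q=1$ is a strict local maximum. Since $F$ is continuous and tends to infinity at $0$ and at $\infty$, it has a local minimum on each side. □

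Part (i) covers every polynomial of degree at most four with nonnegative coefficients. Applied to constants, it shows that $\Phi(\cdot,y)$ has a unique minimizer $q(y)$ and is strictly increasing to the right of it. We put $v(y)=\Phi(q(y),y)$.

**5. Instances of problem ($P$) that require global optimization.** We first determine how large an optimal lot size can be. We then turn to the search for a nearly optimal one.

**5.1 The best upper bound on the optimal cycle length.**

**Theorem 5.1** *Let $\bar c(\cdot)$ be admissible, and let $\bar V$ be the optimal value of ($P$) for $\bar c(\cdot)$. The supremum of the optimal lot sizes over all admissible $c\le\bar c$ equals*

$$
U=\sup\{q(y):y\ge0,\ v(y)\le\bar V\}.
$$

*Moreover:*

(i) *If $r=0$, then $U=\bar V/\eta$, and the supremum is attained.*

(ii) *If $r>0$ and $b=\infty$, the supremum is attained and*

$$
U=\frac{2\lambda}{r}\left(\sqrt{1+\frac{r(\bar V+ra/2)}{\lambda h}}-1\right).
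$$

(iii) *For all $r$ and $b$ we have $U\le\bar V_0/\eta$, where $\bar V_0$ is the value of $\bar V$ for $r=0$.*

*Proof.* Let $c\le\bar c$ and $y=c(Q^*)$. For $Q<Q^*$ we have $\Phi(Q,y)\ge F(Q)\ge\Phi(Q^*,y)$. Hence $Q^*\le q(y)$. Since $v(y)\le F^*\le\bar V$, it follows that $Q^*\le U$.

Conversely, let $v(y)\le\bar V$ and take $c=\min\{y,\bar c\}$. Then $F(Q)=\min\{\Phi(Q,y),\Phi(Q,\bar c(Q))\}$. Its minimum is $v(y)$ and is attained at $q(y)$. This proves the formula for $U$.

If $r=0$ or $b=\infty$, then

$$
q(y)=\sqrt{\frac{2\lambda(a+y)}{\eta}},\qquad v(y)=\eta q(y)+\frac r2\Big(\frac{\eta q(y)^2}{2\lambda}-a\Big).
$$

Both functions are continuous, strictly increasing and unbounded, and $v(0)\le\bar V$. Solving $v(y)=\bar V$ gives (i) and (ii).

For (iii) we use the comparison in Lemma 3.2 of Birbil et al. (2015). Let $F^0$ be the objective for the same $c(\cdot)$ and $r=0$, and let $Q^0$ minimize it. By Lemma 3.1(ii), the difference $F-F^0=B-\eta Q/2$ is increasing. So either $Q^*\le Q^0$, or $Q^*$ also minimizes $F^0$. In both cases (i) gives $Q^*\le\bar V_0/\eta$. □

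For $\bar c(Q)=\alpha Q+\beta$ with $\alpha,\beta\ge0$ we have $\bar V_0=\lambda\alpha+\sqrt{2\lambda\eta(a+\beta)}$. Thus, for all $r$ and $b$, every optimal cycle length satisfies

$$
T^*\le\frac\alpha\eta+\sqrt{\frac{2(a+\beta)}{\lambda\eta}}. \tag{3}
$$

This is strictly smaller than (1) when $\alpha>0$, and the ratio of (1) to (3) tends to 2 as $\alpha\to\infty$. For $r=0$, equality in (3) is attained by a concave ordering cost with at most two affine pieces.

**5.2 The number of evaluations.** Fix $0<\varepsilon\le1$ and a number $V$ known to satisfy $F^*\le V$. A majorant supplies such a number, and so does a single evaluation of $F$. No growth condition on $c(\cdot)$ is therefore needed. Put

$$
\rho=V/F_E\ge1,\qquad\mu=\min\{\rho,1/\varepsilon\},\qquad\Lambda=\lceil\log_2\log_2(64\rho^6)\rceil .
$$

**Definition 5.1** *A procedure is a deterministic algorithm that knows the parameters, $\varepsilon$ and $V$. It obtains exact values of $c(\cdot)$ at adaptively chosen points and then returns a lot size, which need not be one of those points. It solves a class of ordering costs if the returned $Q$ satisfies $F(Q)\le(1+\varepsilon)F^*$ for every member of the class with $F^*\le V$.*

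Let $N_{\rm inc}$, $N_{\rm sub}$ and $N_{\rm conc}$ be the least worst-case numbers of evaluations needed to solve the admissible, the subadditive admissible and the concave admissible functions, respectively.

Let $\ell(x)=x-x^2/2$. For $0<\sigma\le1$ and $\delta>0$ we define a grid $X(\sigma,\delta)$ as follows. Start with $x_0=\sigma$. As long as $\ell(x_j)+\delta x_j<1/2$, let $x_{j+1}\in(x_j,1)$ solve

$$
\ell(x_{j+1})=\ell(x_j)+\delta x_j. \tag{4}
$$

Each step raises $\ell$ by at least $\delta\sigma$, so the process stops. Denote the last index by $n(\sigma,\delta)$. Finally, put

$$
\tau=1-\sqrt{1-\rho^{-2}},\qquad n=n(\tau,\varepsilon),\qquad\kappa(\sigma)=\ln(1/\sigma)-1+\sigma .
$$

Note that $\ell(\tau)=1/(2\rho^2)$ and $\rho^2\le1/\tau\le2\rho^2$.

**Theorem 5.2** *For all $r\ge0$ and $0<b\le\infty$ the following hold.*

(i) *We have $N_{\rm inc}\le n+1$, where $\kappa(\tau)/\varepsilon-1\le n\le\kappa(\tau)/\varepsilon+\ln(2\rho^2)$. If $r=0$, then $N_{\rm inc}\ge n$.*

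(ii) *We have $N_{\rm sub}\le(\ln\mu+13)/\varepsilon+\Lambda$. If $r=0$, then $N_{\rm sub}\ge(\ln\mu-4)/\varepsilon-1$.*

(iii) *We have $N_{\rm conc}\le8/\sqrt\varepsilon+1+\Lambda$. If $r=0$, then*

$$
-3\le N_{\rm conc}-\frac{1-\rho^{-1/2}}{\sqrt{2\varepsilon}}\le12\,\varepsilon^{-1/6}+\Lambda .
$$

(iv) *If $r=0$ and $\rho\ge2$, then $N_{\rm sub}\ge N_{\rm conc}\ge\frac13\log_2\log_2\rho-2$.*

The rest of this section proves the upper bounds and the estimate of $n$. The lower bounds on the three counts are proved in Appendix A.

**5.3 Increasing ordering costs.** We begin by counting the grid points.

**Lemma 5.1** *We have $\kappa(\sigma)/\delta-1\le n(\sigma,\delta)\le\kappa(\sigma)/\delta+\ln(1/\sigma)$.*

*Proof.* Write $k=n(\sigma,\delta)$ and $x_{k+1}=1$. We have $\kappa(\sigma)=\int_\sigma^1\ell'(x)x^{-1}dx$. By (4) and the stopping rule, each of the $k+1$ intervals $[x_j,x_{j+1}]$ contributes at most $\delta$. Each of the first $k$ contributes at least

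$$
\delta x_j/x_{j+1}\ge\delta\big(1-\ln(x_{j+1}/x_j)\big).
$$

Summation gives both inequalities. □

> **Algorithm 1:** A nearly optimal lot size for admissible $c(\cdot)$
>
> 1. Compute the grid $X(\tau,\varepsilon)=\{x_0,\dots,x_n\}$.
> 2. Evaluate $F$ at $Vx_j/\eta$ for $j=0,\dots,n$.
> 3. Return the best of these lot sizes.

**Lemma 5.2** *For admissible $c(\cdot)$ with $F^*\le V$, Algorithm 1 returns a lot size with cost at most $(1+\varepsilon)F^*$.*

*Proof.* Put $x=\eta Q/V$, $f(x)=F(Q)/V$ and $f^*=F^*/V\le1$. Lemma 3.1(iii) gives $x^*\le1$. From

$$
1\ge f^*\ge\frac{1}{2\rho^2x^*}+\frac{x^*}2
$$

we get $\ell(x^*)\ge\ell(\tau)$, and so $x^*\ge\tau$. Let $x_j$ be the largest grid point not exceeding $x^*$. Then $\ell(x^*)-\ell(x_j)\le\varepsilon x_j$.

By Lemma 3.1(ii), $xf(x)-x^2/2$ is increasing. Using this and $f^*\le1$, we obtain

$$
\begin{aligned}
x_jf(x_j)&\le x^*f^*-\tfrac12(x^{*2}-x_j^2)\le f^*\big(x^*-\tfrac12(x^{*2}-x_j^2)\big)\\
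&=f^*\big(x_j+\ell(x^*)-\ell(x_j)\big)\le(1+\varepsilon)x_jf^* .
\end{aligned}
$$

Dividing by $x_j$ completes the proof. □

**5.4 Subadditive ordering costs.** Subadditivity holds whenever an order may be split into separately priced deliveries and the cheapest split is used. For $Q\le Q'$ it gives $c(Q')\le\lceil Q'/Q\rceil c(Q)$, and hence

$$
c(Q')/Q'\le2c(Q)/Q,\qquad A(Q')\le2A(Q). \tag{5}
$$

For a positive integer $k$, the inequality $c(kQ)\le kc(Q)$ and Lemma 3.1(i) give

$$
A(kQ)\le A(Q)-(1-1/k)\lambda a/Q,\qquad B(kQ)\le kB(Q). \tag{6}
$$

The ratio $\theta(Q)=B(Q)/A(Q)$ need not be monotone. It is close enough to monotone for bisection to find the right scale.

> **Algorithm 2:** A balanced lot size for subadditive $c(\cdot)$
>
> 1. Set $Q_-=\lambda a/(4\rho^2V)$ and $Q_+=8\rho^2V/\eta$.
> 2. Repeat $\Lambda$ times: put $Q=\sqrt{Q_-Q_+}$. If $\theta(Q)\le1$, set $Q_-=Q$; otherwise set $Q_+=Q$.
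> 3. Return $\hat Q=Q_-$.

**Lemma 5.3** *Let $c(\cdot)$ be admissible and subadditive with $F^*\le V$. Write $z=Q/\hat Q$. Then for all $Q>0$,*

$$
B(Q)\le2zF(Q),\qquad A(Q)\le4F(Q)/z. \tag{7}
$$

*Moreover, $z^*=Q^*/\hat Q\ge1/(6\rho)$.*

*Proof.* With $u=c(Q)/Q$ we have

$$
\frac Q{\theta(Q)}=\frac{\lambda a}{B(Q)}+\frac{2\lambda u}{\psi(u)} .
$$

The first term decreases in $Q$. When $Q$ is replaced by a larger value, $u$ at most doubles by (5). The second term then at most doubles, because $u/\psi(u)$ and $\psi(u)$ are both increasing. Therefore

$$
\theta(Q')\ge\frac{Q'}{2Q}\,\theta(Q)\qquad(Q\le Q'). \tag{8}
$$

Lemma 3.1(iii) and $V^2=2\rho^2\lambda a\eta$ give

$$
B(Q^*)\ge\eta Q^*/2\ge V/(4\rho^2),\qquad A(Q^*)\ge\lambda a/Q^*\ge V/(2\rho^2).
$$

Both $A(Q^*)$ and $B(Q^*)$ are at most $V$, so $1/(4\rho^2)\le\theta(Q^*)\le2\rho^2$. Initially $Q_-\le Q^*/(4\rho^2)$ and $Q_+\ge8\rho^2Q^*$. Thus (8) gives $\theta(Q_-)\le1\le\theta(Q_+)$, and Step 2 preserves these inequalities. The ratio $Q_+/Q_-$ starts at $64\rho^6$, so at the end it is at most 2.

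Now (8) yields $\theta(Q)\le2z$ for $z\le1$ and $\theta(Q)\ge z/4$ for $z\ge2$. This proves the first inequality in (7) for $z\le1$ and the second for $z\ge2$. In the remaining ranges they follow from $A,B\le F$.

Next we show $\hat Q\le4V/\eta$. If $\hat Q<Q^*$, this follows from Lemma 3.1(iii). Otherwise (5) gives

$$
\eta\hat Q/2\le B(\hat Q)\le A(\hat Q)\le2A(Q^*)\le2V.
$$

Finally, $F(2Q^*)\ge F^*$ and (6) imply $\lambda a/(2Q^*)\le B(Q^*)\le2z^*V$. Since $Q^*\le4z^*V/\eta$, we conclude that $z^{*2}\ge\lambda a\eta/(16V^2)=1/(32\rho^2)$. □

From here on we also regard $A$, $B$ and $F$ as functions of $z$. Put $z_0=\max\{\varepsilon/12,1/(6\rho)\}$ and $m=\lceil4/\varepsilon\rceil$. With $j$ ranging over the nonnegative integers, define

$$
Z_1=\{z_0(1+\varepsilon/2)^j\}\cap[z_0,2z_0],\qquad Z_2=\{z_0(1+\varepsilon)^j\}\cap[z_0,1],\qquad Z_3=\{m/j:1\le j\le m\}.
$$

**Lemma 5.4** *Under the assumptions of Lemma 5.3, the set $Z_1\cup Z_2\cup Z_3$ has at most $(\ln\mu+13)/\varepsilon$ points, and one of them has cost at most $(1+\varepsilon)F^*$.*

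*Proof.* Since $zA(z)$ and $B(z)$ are increasing,

$$
F(z)\le F(z')+(z'/z-1)A(z')\qquad(z\le z'). \tag{9}
$$

If $z_0\le z^*\le1$, apply (9) with $z'=z^*$ to the largest $z\in Z_2$ not exceeding $z^*$.

If $z^*>1$, choose $z\in Z_3$ with $0\le1/z-1/z^*\le1/m$. Then (9) and (7) give

$$
F(z)-F^*\le4(1/z-1/z^*)F^*\le\varepsilon F^*.
$$

If $z^*<z_0$, then $z_0=\varepsilon/12$ by Lemma 5.3. Choose an integer $k$ with $kz^*\in[z_0,2z_0]$. By (6) and (7),

$$
F(kz^*)\le A(z^*)+kB(z^*)\le(1+2kz^*)F^*\le(1+\varepsilon/3)F^* .
$$

By (9), the largest point of $Z_1$ not exceeding $kz^*$ has cost at most $(1+\varepsilon/2)(1+\varepsilon/3)F^*\le(1+\varepsilon)F^*$.

For the count, use $1/z_0\le12\mu$ and $1/\ln(1+s)\le1/s+1/2$ for $s>0$. The number of points is at most

$$
\frac{\ln\mu+\ln48+4}{\varepsilon}+3+\frac12\ln(24\mu).
$$

Since $\ln\mu\le1/\varepsilon-1$, this is at most $(\ln\mu+13)/\varepsilon$. □

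Running Algorithm 2 and then evaluating this set proves the upper bound in Theorem 5.2(ii).

**5.5 Concave ordering costs.** The classical sensitivity formula of the EOQ model survives as an inequality.

**Lemma 5.5** *Let $c(\cdot)$ be admissible and concave. There is a number $s$ with $\lambda a/Q^*\le s\le\min\{A(Q^*),B(Q^*)\}$ such that*

$$
F(Q)-F^*\le s\,\frac{(Q-Q^*)^2}{QQ^*}\qquad(Q>0). \tag{10}
$$

*Proof.* By Lemma 3.1(i), $B$ is concave, increasing and nonnegative. Take supporting lines $c(Q)\le\alpha Q+\beta$ and $B(Q)\le\alpha'Q+\beta'$ at $Q^*$. All four coefficients are nonnegative. Then

$$
F(Q)\le\lambda\alpha+\beta'+\lambda(a+\beta)/Q+\alpha'Q ,
$$

with equality at $Q^*$. So $Q^*$ also minimizes the right side, and $\lambda(a+\beta)/Q^*=\alpha'Q^*$. This common value is the required $s$. □

**Lemma 5.6** *The two upper bounds in Theorem 5.2(iii) hold.*

*Proof.* Run Algorithm 2 and put $m=\lceil4/\sqrt\varepsilon\rceil$. Evaluate $F$ at $z=(j/m)^{2}$ and $z=(m/j)^2$ for $1\le j\le m$. These are $2m-1\le8/\sqrt\varepsilon+1$ points.

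Let $w^*=\min\{z^*,1/z^*\}$. By (7), $s\le4w^*F^*$. Choose $w=(j/m)^2$ with $0\le\sqrt w-\sqrt{w^*}\le1/m$. Take $z=w$ if $z^*\le1$, and $z=1/w$ otherwise. In both cases (10) gives

$$
\frac{F(z)-F^*}{F^*}\le\frac{4(w-w^*)^2}{w}\le16\big(\sqrt w-\sqrt{w^*}\big)^2\le\varepsilon .
$$

This proves the bound for general $r$.

Now let $r=0$. First run the procedure above with accuracy $\varepsilon^{1/3}$, using at most $8\varepsilon^{-1/6}+1+\Lambda$ evaluations. Let $W$ be the smaller of $V$ and the cost found. Then $F^*\le W\le(1+\varepsilon^{1/3})F^*$.

Here $B(Q)=\eta Q/2$, so Lemma 5.5 gives $\lambda a/Q^*\le s\le\eta Q^*/2$. In particular $Q^*\ge Q_E$. Put $x=\eta Q/W$. By Lemma 3.1(iii) and (10),

$$
1/\rho\le x^*\le1,\qquad F(Q)-F^*\le W\frac{(x-x^*)^2}{2x}.
$$

Put $\delta=\varepsilon/(1+\varepsilon^{1/3})$. The intervals $[2\delta j(j-1),2\delta j(j+1)]$, $j\ge1$, cover $[0,\infty)$. If the $j$th interval contains $x^*$, its midpoint $x=2\delta j^2$ has error at most $\delta W\le\varepsilon F^*$.

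It is therefore enough to evaluate the midpoints of the intervals that meet $[1/\rho,1]$. Their indices satisfy $(2\delta\rho)^{-1/2}-1/2\le j\le(2\delta)^{-1/2}+1$. Their number is at most

$$
\frac{1-\rho^{-1/2}}{\sqrt{2\delta}}+\frac52\le\frac{1-\rho^{-1/2}}{\sqrt{2\varepsilon}}+\frac{\varepsilon^{-1/6}}{2\sqrt2}+\frac52 .
$$

Adding the first stage gives the stated bound. □

**6. Numerical Illustration.** The numbers below come from the formulas above and not from computational experiments. We use the values $\lambda=1500$, $a=200$ and $h=0.05$ from the study of Birbil et al. (2015), with $b=\infty$ and the majorant $\bar c(Q)=Q+50$. The bounds on the optimal cycle length compare as follows.

| $r$ | 0 | 0.1 | 0.2 |
|---|---|---|---|
| Bound (1) | 40.17 | 40.17 | 40.17 |
| Best bound $U/\lambda$ | 22.58 | 17.22 | 14.94 |

For $r=0$ the majorant gives $V\approx1693.65$ and $\rho\approx9.78$. Suppose only the bound $F^*\le V$ is retained, and let $\varepsilon=10^{-4}$. By Theorem 5.2, about $4.26\times10^4$ evaluations are necessary and sufficient for general increasing costs. For concave costs the least worst-case number lies between 46 and 108.

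**7. Conclusion and Future Research.** For increasing, left continuous ordering costs we have found the best cycle length bound implied by a majorant. We have also replaced the Lipschitz search by procedures with explicit guarantees for all opportunity and backorder cost rates. For zero opportunity costs, the general procedure is optimal up to one evaluation, and the bounds for subadditive and concave costs match up to the additive terms in Theorem 5.2. For convex costs, 4 is the largest elasticity bound that guarantees a convex problem for all parameter values.

Our lower bounds are proved only for $r=0$. They limit any guarantee that is uniform in $r$, but a particular positive $r$ may allow fewer evaluations. The sharp constants for fixed $r>0$ remain open, as does the number of evaluations needed for convex costs of unrestricted elasticity.

**Appendix A. Proving the Lower Bounds.** Throughout this appendix $r=0$. In A.1–A.3 we use the scaled quantities

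$$
x=\frac{\eta Q}V,\qquad g(x)=\frac{\lambda\eta(a+c(Q))}{V^2},\qquad f(x)=\frac{F(Q)}V=\frac{g(x)}x+\frac x2,\qquad\omega=\frac1{2\rho^2}.
$$

The function $c(\cdot)$ is admissible, subadditive or concave exactly when $g-\omega$ has that property. The condition $F^*\le V$ reads $\min f\le1$.

**Lemma A.1** *Let $\delta>\varepsilon$, and let $\bar g(x)\ge(1+\delta)x-x^2/2$ for all $x>0$. Suppose a class contains $k$ instances $g_j$ with $\min f_j\le1$, such that $g_j=\bar g$ outside a set $I_j$ and the sets $I_j$ are pairwise disjoint. Then every procedure solving the class needs at least $k-1$ evaluations in the worst case.*

*Proof.* Outside $I_j$ we have $f_j\ge1+\delta$. So on instance $j$ the procedure must return a point of $I_j$.

Suppose it never uses more than $k-2$ evaluations on the class. Answer its requests according to $\bar g$ until it returns a point or requests a $(k-1)$st value. It has then named at most $k-1$ points, so some $I_j$ contains none of them. On instance $j$ the run is identical. It either exceeds the budget or returns a point outside $I_j$, a contradiction. □

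**A.1 Increasing Ordering Costs.** Fix $\delta>\varepsilon$ and $\sigma\in(0,1]$ with $\ell(\sigma)\ge\omega$. Define

$$
H(x)=\int_0^x(1+\delta-s)^+ds,\qquad\bar g=\max\{H,\ell(\sigma)\}.
$$

Then $H(x)\ge(1+\delta)x-x^2/2$, with equality for $x\le1+\delta$. Let $x_0,\dots,x_k$ be the grid $X(\sigma,\delta)$ and put $x_{-1}=0$. For $0\le j\le k$, let $g_j$ equal $\ell(x_j)$ on $I_j=(x_{j-1},x_j]$ and $\bar g$ elsewhere.

For $j\ge1$, relation (4) gives $\bar g(x_{j-1})=H(x_{j-1})=\ell(x_j)$. Also $\bar g(x_j)\ge\ell(x_j)$ for all $j$. So each $g_j$ is increasing, left continuous and at least $\omega$. Since $f_j(x_j)=1$, Lemma A.1 shows that these $k+1$ instances force $k=n(\sigma,\delta)$ evaluations.

Take $\sigma=\tau$. The grid points depend continuously on $\delta$, and the recursion continues under a strict inequality. Hence $n(\tau,\delta)\ge n(\tau,\varepsilon)$ for $\delta$ close enough to $\varepsilon$. This proves the lower bound in Theorem 5.2(i). □

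**A.2 Subadditive Ordering Costs.** The claimed bound is trivial unless $\ln\mu>4$. In that case $t=\max\{8\delta,1/\rho\}\le1/4$ for $\delta>\varepsilon$ close to $\varepsilon$. Use the instances of A.1 with $\sigma=2t$. This is allowed because $\ell(\sigma)\ge3t/2$ and $\omega\le t^2/2$. Each instance $g=g_j$ satisfies

$$
\max\{\ell(\sigma),\,H(x)-\delta\min(x,1)\}\le g(x)\le\max\{\ell(\sigma),H(x)\}. \tag{11}
$$

We show that $g-\omega$ is subadditive. Let $0<x\le x'$. Since $\ell(\sigma)+\omega\le g(x)+g(x')$, it suffices by (11) to prove

$$
H(x+x')+\omega\le g(x)+g(x'). \tag{12}
$$

If $x<t$, then $H(x+x')\le H(x')+(1+\delta)t$. By (11),

$$
H(x+x')+\omega-g(x')\le(1+\delta)t+\delta+\omega\le\Big(\frac{33}{32}+\frac18+\frac18\Big)t<\frac{3t}2\le g(x).
$$

If $x\ge t$, put $m=\min\{x',1/2\}\ge t$. Then

$$
H(x)+H(x')-H(x+x')=\int_0^x\min\{x',(1+\delta-s)^+\}\,ds\ge tm\ge4\delta m+\frac{t^2}2\ge2\delta\min(x',1)+\omega ,
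$$

and (12) again follows from (11).

By A.1 and Lemma 5.1,

$$
N_{\rm sub}\ge n(2t,\delta)\ge\frac{\ln(1/(2t))-1}{\delta}-1 .
$$

As $\delta\downarrow\varepsilon$, the number $2t$ tends to a limit of at most $16/\mu$. Since $1+\ln16<4$, the lower bound in Theorem 5.2(ii) follows. □

**A.3 Concave Ordering Costs.** For $\delta>\varepsilon$ let

$$
\bar g(x)=\min_{1/\rho\le\xi\le1}\{\xi^2/2+(1+\delta-\xi)x\}.
$$

This function is concave, increasing and at least $\omega$. It satisfies $\bar g(x)\ge(1+\delta)x-x^2/2$, with equality on $[1/\rho,1]$.

Consider the positive integers $j$ for which $I_j=(2\delta j^2,2\delta(j+1)^2)$ is contained in $[1/\rho,1]$. There are at least $(1-\rho^{-1/2})/\sqrt{2\delta}-2$ of them. For each, put

$$
\xi_j=2\delta j(j+1),\qquad L_j(x)=\xi_j^2/2+(1-\xi_j)x,\qquad g_j=\min\{\bar g,L_j\}.
$$

Since $1/\rho\le\xi_j\le1$, the function $g_j$ is concave, increasing and at least $\omega$. Also $f_j(\xi_j)\le1$.

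The difference $L_j-\bar g$ is convex on $(0,\infty)$. On $[1/\rho,1]$ it equals $(x-\xi_j)^2/2-\delta x$, which vanishes at both endpoints of $I_j$. It is therefore nonnegative outside $I_j$, and there $g_j=\bar g$. Applying Lemma A.1 and letting $\delta\downarrow\varepsilon$ gives the lower bound in Theorem 5.2(iii). □

**A.4 The Doubly Logarithmic Term.** Now put $x=Q/Q_E$ and $\tilde c(x)=c(Q)/(2a)$, so that

$$
F(Q)/F_E=(1/2+\tilde c(x))/x+x/2.
$$

For a line $\tilde c(x)=\beta+\alpha x$, the minimum of this expression is $\alpha+\sqrt{1+2\beta}$.

To an interval $I=[p,p+d]$ attach

$$
W_I(x)=\min\{4^p+2^{p+d}x,\ 4^{p+d}+2^px\},\qquad J_I=(2^{p-d},2^{p+2d}).
$$

To the left of $J_I$ we have $W_I(x)\le2\cdot4^p$, and to the right of $J_I$ we have $W_I(x)\le2^{p+1}x$. Hence

$$
\beta+\alpha x\ge W_I(x)\quad\text{whenever }x\notin J_I,\ \alpha\ge2^{p+1},\ \beta\ge4^{p+1}. \tag{13}
$$

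Call $[p+d/8,\,p+2d/8]$ and $[p+6d/8,\,p+7d/8]$ the children of $I$. Their sets $J$ are disjoint.

Suppose a procedure solves the concave class with at most $N$ evaluations, where $8^{N+2}\le\log_2\rho$. Start with $I_0=[0,8^{N+2}]$. When the procedure names its $i$th point $x_i$, whether as a request or as its output, choose a child $I_i$ of $I_{i-1}$ with $x_i\notin J_{I_i}$. Answer a request with $\min_{1\le j\le i}W_{I_j}(x_i)$. Stop at the output or at the $(N+1)$st point, whichever comes first.

Let $I_k=[p,p+d]$ be the last interval. Then $d\ge8$. Define the concave admissible function

$$
\tilde c(x)=\min\{W_{I_1}(x),\dots,W_{I_k}(x),\ 4^{p+1}+2^{p+1}x\}.
$$

The left endpoints of the intervals rise by at least 1 at each step. So (13) gives $\tilde c(x_i)=\min_{1\le j\le i}W_{I_j}(x_i)$ for every $i\le k$, and all answers are consistent with $\tilde c$. The last line in the minimum gives

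$$
F^*/F_E\le2^{p+1}+\sqrt{1+8\cdot4^p}\le5\cdot2^p\le2^{p+d}\le\rho .
$$

Thus $F^*\le V$. The procedure must respect its budget on this instance, so $x_k$ is its output.

At $x_k$, the function $\tilde c$ agrees with a line belonging to some $W_{I_j}$. That line has slope at least $2^{p+d}$ or intercept at least $4^{p+d}$. The output therefore costs at least $2^{p+d}F_E\ge256\cdot2^pF_E>50F^*$, a contradiction. This proves Theorem 5.2(iv). □
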